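# A SHORT PROOF OF THE $\mathcal O(1/k)$ ERGODIC CONVERGENCE RATE FOR THE VARIABLE STEPSIZE BREGMAN OPERATOR SPLITTING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable stepsize Bregman operator splitting algorithm (BOSVS) minimizes $\phi(Bu)+\frac12\|Au-f\|^2$, where $\phi$ is convex, real-valued, and possibly nonsmooth. Hager, Yashtini, and Zhang proved that if a minimizer exists, then the objective error at the mean of $k$ iterates is $\mathcal O(1/k)$. Their proof relies on an earlier global convergence theorem. We give a short, self-contained proof that uses one telescoping inequality and does not require convergence of the iterates. The same inequality gives their saddle point estimates and, under their strong convexity and null space conditions, their $\mathcal O(1/\sqrt k)$ bound for the distance to the solution. It also improves their bounds for the constraint violation and the split objective from $\mathcal O(1/\sqrt k)$ to $\mathcal O(1/k)$.

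**Key words.** nonsmooth optimization, convex optimization, BOSVS, ergodic convergence, line search, saddle point problem

**AMS subject classifications.** 65K10, 65K15, 90C25

## 1. Introduction

This paper concerns the convergence rate of BOSVS [4] for the problem

$$
\min_{u\in\mathbb C^N}\ \phi(Bu)+H(u),\qquad H(u)=\tfrac12\|Au-f\|^2. \tag{1.1}
$$

Here $\phi:\mathbb C^l\to\mathbb R$ is convex, $B\in\mathbb C^{l\times N}$, $A\in\mathbb C^{M\times N}$, and $f\in\mathbb C^M$. The algorithm operates on the equivalent split problem

$$
\min_{u,w}\ \Phi(u,w):=\phi(w)+H(u)\quad\text{subject to } Bu=w. \tag{1.2}
$$

The alternating direction method of multipliers (ADMM) [5] for (1.2) solves a linear system involving $A^{\mathsf T}A$ at every step. Bregman operator splitting [14] avoids this by linearizing $H$ and adding a proximal term with a fixed weight $\delta>\|A\|^2$. In BOSVS, the weight $\delta_k$ comes from a line search that starts at a Barzilai–Borwein value [2]. It may be smaller than $\|A\|^2$, and an individual step need not satisfy a descent condition.

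Let $\mathbf u_k$ and $\mathbf w_k$ be the means of the first $k$ computed iterates. The main result of Hager, Yashtini, and Zhang [6] is that if (1.1) has a solution, with optimal value $\Phi^*$, then

$$
\phi(B\mathbf u_k)+H(\mathbf u_k)-\Phi^*=\mathcal O(1/k). \tag{1.3}
$$

Theirs is the only proof of (1.3) for BOSVS that we know. It uses five lemmas and the convergence theory of [4], including the convergence of the iterates and the square summability of the steps.

Two changes make most of this unnecessary. First, the favorable term $\rho\|Bu^{k+1}-w^k\|^2$, where $\rho$ is the penalty parameter, is computed in [6, Lem. 4.3] and then discarded. A multiple of the same term enters as an error in [6, Lem. 4.1], and that error must be proved summable. We keep the favorable term. The remainder in the one-step estimate then dominates the increment of the line search recursion, so it can be telescoped. Second, we measure distance in $u$ with $\delta_kI$ rather than the indefinite matrix $\delta_kI-A^{\mathsf T}A$. The resulting energy is nonnegative, and it bounds the iterates.

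Theorems 5.1–5.3 below contain the theorems with the same numbers in [6]. When a solution exists, we also obtain

$$
\|B\mathbf u_k-\mathbf w_k\|=\mathcal O(1/k),\qquad |\Phi(\mathbf u_k,\mathbf w_k)-\Phi^*|=\mathcal O(1/k),
$$

where [6] has upper bounds of order $1/\sqrt k$. The restriction $\xi<1$ on the line search, which was added in [6] for the rate analysis, is not needed. We quote only two facts from convex analysis, both stated in section 2.

Bounding a Lagrangian gap by a difference of squared distances and then averaging is a standard technique; see He and Yuan [9], who also use the auxiliary multiplier in (3.2), and Shefi and Teboulle [13]. The calculation in Lemma 4.2 follows this pattern. Its closest relatives are the short argument of Lu and Yang [10, Thm. 2] and the estimate of Ouyang, Chen, Lan, and Pasiliao [11, eq. (2.25)], which retains the favorable term. Banert, Boţ, and Csetnek [1, Thm. 12] allow nonincreasing variable metrics. The cited theorems of [1, 10] require the metric to dominate the linearization error at every step, so they do not cover BOSVS. The later rates of Hager and Zhang [8] concern a different, inexact ADMM.

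The idea of letting accumulated slack pay for nondescent steps belongs to [4], as does the eventual monotonicity of $\delta_k$. We prove the latter as in [7, sect. 3]. Maximizing over a ball of multipliers to obtain objective and constraint bounds is also standard; see [3, Thm. 3.60] and [11, Prop. 2.2]. Our contribution is to combine these ideas in one energy inequality for BOSVS that holds at every comparison point and gives the rate directly.

Section 2 introduces the gap function, and section 3 states the algorithm. Section 4 proves the energy inequality, and section 5 deduces the rates.

**Notation.** The superscript $\mathsf T$ is the conjugate transpose. We regard $\mathbb C^n$ as a real Euclidean space with $\langle x,y\rangle=\operatorname{Re}(x^{\mathsf T}y)$. Norms, gradients, and subdifferentials refer to this inner product. We write $\|A\|$ for the operator norm and $\mathcal N(A)$ for the null space. As in [6], $c$ is a generic constant that may depend on the problem and on the run of the algorithm, but not on $k$.

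## 2. The gap function

The Lagrangian of (1.2) is $\mathcal L(u,w,b)=\Phi(u,w)-\langle b,Bu-w\rangle$. For $x=(u,w,b)$ and $\bar x=(\bar u,\bar w,\bar b)$, define

$$
G(\bar x,x)=\mathcal L(\bar u,\bar w,b)-\mathcal L(u,w,\bar b),
\qquad
F(x)=\begin{bmatrix}\nabla H(u)-B^{\mathsf T}b\\ \partial\phi(w)+b\\ Bu-w\end{bmatrix}.
$$

The function $G(\cdot,x)$ is convex and vanishes at $x$, and every element of $F(x)$ is a subgradient there. Hence

$$
G(\bar x,x)\ge\langle y,\bar x-x\rangle\quad\text{for all } y\in F(x). \tag{2.1}
$$

We use the following two facts.

1. A real-valued convex function on a Euclidean space is Lipschitz continuous on bounded sets [12, Thm. 10.4]. In particular, $G$ is continuous.
2. The subdifferential of the objective in (1.1) is $\nabla H(u)+B^{\mathsf T}\partial\phi(Bu)$ [12, Thms. 23.8 and 23.9].

By the second fact, if $u^*$ solves (1.1) and $w^*=Bu^*$, then there is a vector $b^*$ such that $x^*=(u^*,w^*,b^*)$ satisfies $0\in F(x^*)$. We call any such $b^*$ an *associated multiplier*. By (2.1),

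$$
G(\bar x,x^*)\ge0\quad\text{for all }\bar x. \tag{2.2}
$$

## 3. BOSVS

Algorithm 1 is the method analyzed in [6], run without a stopping test. We also admit the values $\xi=1$ and $\sigma=1$.

---

**Algorithm 1 (BOSVS).**

*Parameters:* $\tau,\eta>1$; $\ \beta,C\ge0$; $\ \rho,\delta_{\min}>0$; $\ \xi,\sigma\in(0,1]$.

*Initialization:* any $x^1=(u^1,w^1,b^1)$; $\ \delta_0=1$, $\ Q_1=0$, $\ \Delta_1=\delta_{\min}$.

For $k=1,2,\dots$

**Step 1.** Put $\hat\delta_1=1$, and for $k\ge2$ put

$$
\hat\delta_k=\max\left\{\Delta_k,\ \frac{\|A(u^k-u^{k-1})\|^2}{\|u^k-u^{k-1}\|^2}\right\}. \tag{3.1}
$$

**Step 2.** Choose $0\le\xi_k\le\min\{\xi,(1-1/k)^2\}$. Try $\delta_k=\eta^j\hat\delta_k$ for $j=0,1,\dots$, and accept the first value for which

$$
Q_{k+1}:=\xi_kQ_k+\Omega_k\ge-C/k^2,
$$

where

$$
\begin{aligned}
u^{k+1}&=\arg\min_u\left\{\delta_k\|u-u^k+\delta_k^{-1}\nabla H(u^k)\|^2+\rho\|w^k-Bu+\rho^{-1}b^k\|^2\right\},\\
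\Omega_k&=\sigma\left(\delta_k\|u^{k+1}-u^k\|^2+\rho\|Bu^{k+1}-w^k\|^2\right)-\|A(u^{k+1}-u^k)\|^2.
\end{aligned}
$$

**Step 3.** Put $\Delta_{k+1}=\Delta_k$ if $\delta_k\le\max\{\delta_{k-1},\Delta_k\}$, and $\Delta_{k+1}=\tau\Delta_k$ otherwise.

**Step 4.** $w^{k+1}=\arg\min_w\left\{\phi(w)+\frac\rho2\|w-Bu^{k+1}+\rho^{-1}b^k\|^2+\frac\beta2\|w-w^k\|^2\right\}$.

**Step 5.** $b^{k+1}=b^k-\rho(Bu^{k+1}-w^{k+1})$.

---

If $u^k=u^{k-1}$, the quotient in (3.1) may be given any value in $[0,\|A\|^2]$. Note that $\delta_k\ge\Delta_k\ge\delta_{\min}$ for $k\ge2$.

Write $x^k=(u^k,w^k,b^k)$. The ergodic means are those of [6]:

$$
\bar b^k=b^k-\rho(Bu^{k+1}-w^k),\qquad
\bar x^k=(u^{k+1},w^{k+1},\bar b^k),\qquad
\mathbf x_k=(\mathbf u_k,\mathbf w_k,\mathbf b_k)=\frac1k\sum_{j=1}^k\bar x^j. \tag{3.2}
$$

## 4. Two properties of BOSVS

The first lemma contains all that we need about the line search. For $k\ge2$, put

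$$
R_k=Q_k+\frac{2C}{k-1}.
$$

**Lemma 4.1.** *Step 2 always terminates, and there is an integer $K\ge2$ such that for all $k\ge K$,*

$$
\delta_{k+1}\le\delta_k,\qquad R_k\ge0,\qquad R_{k+1}-R_k\le\Omega_k.
$$

*Proof.* On entering iteration $k$, we have $Q_k=0$ if $k=1$, and $Q_k\ge-C/(k-1)^2$ otherwise. In either case, $\xi_kQ_k\ge-C/k^2$. Any trial value $\delta_k\ge\|A\|^2/\sigma$ makes $\Omega_k\ge0$ and is therefore accepted. Thus Step 2 terminates.

If $k\ge2$ and $\Delta_k\ge\|A\|^2/\sigma$, then $\delta_k=\hat\delta_k=\Delta_k$, and so $\Delta_{k+1}=\Delta_k$. Since each change multiplies $\Delta_k$ by $\tau>1$, there are only finitely many changes. Choose $K\ge2$ such that $\Delta_k$ is constant for $k\ge K$. For these $k$, Step 3 of iteration $k+1$ gives

$$
\delta_{k+1}\le\max\{\delta_k,\Delta_{k+1}\}=\max\{\delta_k,\Delta_k\}=\delta_k.
$$

Finally, for $k\ge2$, the bound $Q_k\ge-C/(k-1)^2$ gives $R_k\ge0$ and

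$$
R_{k+1}-R_k-\Omega_k=-(1-\xi_k)Q_k-\frac{2C}{k(k-1)}\le\frac{C}{(k-1)^2}-\frac{2C}{k(k-1)}\le0.\qquad\square
$$

For $x=(u,w,b)$, introduce the norm

$$
\|x\|_k^2=\delta_k\|u\|^2+(\rho+\beta)\|w\|^2+\rho^{-1}\|b\|^2,
$$

with inner product $\langle\cdot,\cdot\rangle_k$. For $k\ge K$, define the energy

$$
V_k(x)=\|x^k-x\|_k^2+R_k\ \ge0.
$$

**Lemma 4.2.** *For all $k\ge K$ and all $x=(u,w,b)$,*

$$
2G(\bar x^k,x)\le V_k(x)-V_{k+1}(x). \tag{4.1}
$$

*Proof.* Let $d=(p,q,r)=x^k-x^{k+1}$. By (3.2) and Step 5, $\bar b^k=b^{k+1}+\rho q$. The optimality conditions in Steps 2 and 4 and the update in Step 5 therefore read

$$
\nabla H(u^k)-B^{\mathsf T}\bar b^k=\delta_kp,\qquad
s+\bar b^k=(\rho+\beta)q,\qquad
Bu^{k+1}-w^{k+1}=\rho^{-1}r, \tag{4.2}
$$

for some $s\in\partial\phi(w^{k+1})$. Expanding the quadratic $H$ at $u^k$ and using convexity, we have

$$
\begin{aligned}
H(u^{k+1})-H(u)&\le\langle\nabla H(u^k),u^{k+1}-u\rangle+\tfrac12\|Ap\|^2,\\
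\phi(w^{k+1})-\phi(w)&\le\langle s,w^{k+1}-w\rangle.
\end{aligned}
$$

These inequalities and (4.2) give

$$
\begin{aligned}
G(\bar x^k,x)
&=\mathcal L(u^{k+1},w^{k+1},\bar b^k)-\mathcal L(u,w,\bar b^k)+\langle Bu^{k+1}-w^{k+1},\bar b^k-b\rangle\\
&\le\delta_k\langle p,u^{k+1}-u\rangle+(\rho+\beta)\langle q,w^{k+1}-w\rangle+\rho^{-1}\langle r,\bar b^k-b\rangle+\tfrac12\|Ap\|^2\\
&=\langle d,x^{k+1}-x\rangle_k+\langle q,r\rangle+\tfrac12\|Ap\|^2\\
&=\tfrac12\left(\|x^k-x\|_k^2-\|x^{k+1}-x\|_k^2-S\right),
\end{aligned}
$$

where $S=\|d\|_k^2-2\langle q,r\rangle-\|Ap\|^2$. Since $\rho^{-1}r-q=Bu^{k+1}-w^k$ and $\sigma\le1$, completing the square yields

$$
S=\delta_k\|p\|^2+\rho\|Bu^{k+1}-w^k\|^2+\beta\|q\|^2-\|Ap\|^2\ge\Omega_k.
$$

By Lemma 4.1, $\Omega_k\ge R_{k+1}-R_k$ and $\|x^{k+1}-x\|_k\ge\|x^{k+1}-x\|_{k+1}$. This proves (4.1). $\square$

## 5. Ergodic convergence analysis

Throughout this section, $\mathbf x_k$ is the mean (3.2) for Algorithm 1 applied to (1.1). We begin by summing (4.1).

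**Theorem 5.1.** *For every bounded set $\mathcal B\subset\mathbb C^N\times\mathbb C^l\times\mathbb C^l$, there is a constant $c$ such that*

$$
\langle y,\mathbf x_k-x\rangle\le\mathcal L(\mathbf u_k,\mathbf w_k,b)-\mathcal L(u,w,\mathbf b_k)\le\frac ck \tag{5.1}
$$

*for all $k\ge1$, $x=(u,w,b)\in\mathcal B$, and $y\in F(x)$.*

*Proof.* The middle expression is $G(\mathbf x_k,x)$, so the first inequality is (2.1). By convexity, Lemma 4.2, and the nonnegativity of the energy,

$$
k\,G(\mathbf x_k,x)\le\sum_{j=1}^kG(\bar x^j,x)\le\sum_{j=1}^{K-1}|G(\bar x^j,x)|+\tfrac12V_K(x).
$$

The right side is independent of $k$ and continuous in $x$, so it is bounded on $\mathcal B$. $\square$

Taking $\mathcal B$ to be a product of three balls gives both assertions of [6, Thm. 5.1]. We now prove the main result.

**Theorem 5.2.** *If (1.1) has a solution, with optimal value $\Phi^*$, then there is a constant $c$ such that for all $k\ge1$,*

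$$
0\le\phi(B\mathbf u_k)+H(\mathbf u_k)-\Phi^*\le\frac ck, \tag{5.2}
$$

$$
\|B\mathbf u_k-\mathbf w_k\|\le\frac ck, \tag{5.3}
$$

$$
|\phi(\mathbf w_k)+H(\mathbf u_k)-\Phi^*|\le\frac ck. \tag{5.4}
$$

*Proof.* Choose $x^*$ as in section 2. By (2.2) and (4.1), $V_k(x^*)\le V_K(x^*)$ for $k\ge K$. Since $R_k\ge0$ and $\delta_k\ge\delta_{\min}$, the iterates $x^k$ are bounded. All the points $\mathbf w_k$ and $B\mathbf u_k$ therefore lie in one ball, on which $\phi$ has a Lipschitz constant $L$. With $e_k=\|B\mathbf u_k-\mathbf w_k\|$, we have

$$
|\Phi(\mathbf u_k,B\mathbf u_k)-\Phi(\mathbf u_k,\mathbf w_k)|\le Le_k. \tag{5.5}
$$

Apply Theorem 5.1 to $\mathcal B=\{(u^*,w^*,b):\|b\|\le L+1\}$ and maximize over $b$. Since $\mathcal L(u^*,w^*,\mathbf b_k)=\Phi^*$, this gives

$$
\Phi(\mathbf u_k,\mathbf w_k)-\Phi^*+(L+1)e_k\le\frac ck.
$$

By (5.5),

$$
\big[\Phi(\mathbf u_k,B\mathbf u_k)-\Phi^*\big]+e_k\le\frac ck.
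$$

Both terms on the left are nonnegative, which proves (5.2) and (5.3). Then (5.4) follows from (5.5). $\square$

The distance estimate of [6, Thm. 5.3] follows with no further reference to the algorithm.

**Theorem 5.3.** *Let $(u^*,w^*)$ solve (1.2), with associated multiplier $b^*$. Suppose that $\mathcal N(A)\cap\mathcal N(B)=\{0\}$ and that, for some $\gamma>0$,*

$$
h(w):=\phi(w)-\phi(w^*)+\langle b^*,w-w^*\rangle\ge\gamma\|w-w^*\|^2\quad\text{whenever }\|w-w^*\|\le1.
$$

*Then the solution of (1.2) is unique, and there is a constant $c$ such that for all $k\ge1$,*

$$
\|\mathbf u_k-u^*\|\le\frac c{\sqrt k},\qquad\|\mathbf w_k-w^*\|\le\frac c{\sqrt k}.
$$

*Proof.* Put $t=\|w-w^*\|$. If $t>1$, convexity and $h(w^*)=0$ give

$$
h(w)\ge t\,h\big(w^*+(w-w^*)/t\big)\ge\gamma t.
$$

Thus $h(w)\ge\gamma\min\{t,t^2\}$ for every $w$. Since $\nabla H(u^*)=B^{\mathsf T}b^*$, expanding $H$ at $u^*$ gives

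$$
\Phi(u,Bu)-\Phi^*=\tfrac12\|A(u-u^*)\|^2+h(Bu).
$$

Consequently, $\Phi(u,Bu)-\Phi^*\le\varepsilon$ implies

$$
\|A(u-u^*)\|+\|B(u-u^*)\|\le\sqrt{2\varepsilon}+\sqrt{\varepsilon/\gamma}+\varepsilon/\gamma.
$$

By the null space condition, the left side is a norm of $u-u^*$, and it is equivalent to the Euclidean norm. The choice $\varepsilon=0$ proves uniqueness. By (5.2), we may take $u=\mathbf u_k$ and $\varepsilon=c/k$, which gives the first estimate. The second follows from (5.3) and

$$
\|\mathbf w_k-w^*\|\le\|\mathbf w_k-B\mathbf u_k\|+\|B(\mathbf u_k-u^*)\|.\qquad\square
$$

## 6. Conclusion

The ergodic estimates of [6] all follow from inequality (4.1), whose energy is a squared distance plus the shifted line search variable $Q_k+2C/(k-1)$. Whenever (1.1) has a solution, the objective error and the constraint violation at the ergodic means are both $\mathcal O(1/k)$. The proof needs neither the global convergence theorem for BOSVS nor summability of the steps.

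## References

Where an arXiv identifier is given, theorem and equation numbers refer to the preprint.

[1] S. Banert, R. I. Boţ, and E. R. Csetnek, *Fixing and extending some recent results on the ADMM algorithm*, arXiv:1612.05057, version of May 2017.

[2] J. Barzilai and J. M. Borwein, *Two point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[3] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[4] Y. Chen, W. W. Hager, M. Yashtini, X. Ye, and H. Zhang, *Bregman operator splitting with variable stepsize for total variation image reconstruction*, Comput. Optim. Appl., 54 (2013), pp. 317–342.

[5] D. Gabay and B. Mercier, *A dual algorithm for the solution of nonlinear variational problems via finite-element approximations*, Comput. Math. Appl., 2 (1976), pp. 17–40.

[6] W. W. Hager, M. Yashtini, and H. Zhang, *An $\mathcal O(1/k)$ convergence rate for the variable stepsize Bregman operator splitting algorithm*, SIAM J. Numer. Anal., 54 (2016), pp. 1535–1556.

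[7] W. W. Hager and H. Zhang, *Inexact alternating direction multiplier methods for separable convex optimization*, arXiv:1604.02494, 2016.

[8] W. W. Hager and H. Zhang, *Convergence rates for an inexact ADMM applied to separable convex optimization*, arXiv:2001.02503, 2020.

[9] B. He and X. Yuan, *On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method*, SIAM J. Numer. Anal., 50 (2012), pp. 700–709.

[10] H. Lu and J. Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, arXiv:2305.02165, 2023.

[11] Y. Ouyang, Y. Chen, G. Lan, and E. Pasiliao, Jr., *An accelerated linearized alternating direction method of multipliers*, arXiv:1401.6607, 2014.

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[13] R. Shefi and M. Teboulle, *Rate of convergence analysis of decomposition methods based on the proximal method of multipliers for convex minimization*, SIAM J. Optim., 24 (2014), pp. 269–297.

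[14] X. Zhang, M. Burger, and S. Osher, *A unified primal-dual algorithm framework based on Bregman iteration*, J. Sci. Comput., 46 (2011), pp. 20–46.
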